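\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\rank}{rank}

\title{Uniform Asymptotics of the Metropolis Acceptance Rate\\ When Parameters Are Non-identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size of the Metropolis algorithm is usually tuned through the average acceptance rate. For targets proportional to $\exp(-nf)\varphi$, where the zero set of $f$ may be singular, Nagata and Mototake proposed an asymptotic formula for this rate when one coordinate is updated with a large step size. We determine the rate for analytic $f$ and updates along any subspace, with relative error $O(n^{-\epsilon})$ uniformly over all step sizes. The exponents are poles of zeta functions of the pair formed by the current state and the candidate. For large steps they agree with the earlier exponents under a symmetry condition, but not in general. We deduce that, for all but finitely many $u\in(0,1)$, the step size giving acceptance rate $u$ is asymptotic to $s(u)n^{-\vartheta(u)}$. There is no logarithmic factor, and the exponent can vary continuously with $u$. Solvable examples illustrate the results.
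\end{abstract}

\section{Introduction}
The Metropolis algorithm~\cite{metro} samples a distribution by proposing random moves and accepting some of them. Since it needs only ratios of densities, it is routinely applied to mixture models, neural networks and other non-identifiable models. For these models the target $p(w)\propto\exp(-nf(w))\varphi(w)$ need not become Gaussian as $n$ grows. It concentrates near the zero set of $f$, which may have singular points.

The step size $\sigma$ of the algorithm is commonly adjusted until the average acceptance rate $U$ takes a prescribed value. This practice comes from optimal scaling theory~\cite{rgg} and has been automated~\cite{gfs,ono}. The behavior for large $n$ has been analyzed for regular models~\cite{sg} and for targets that concentrate along a linear subspace~\cite{brtp,rs}. These analyses do not cover singular zero sets.

For singular zero sets, Watanabe~\cite{wat} obtained the normalizing constant by resolution of singularities, and Nagata and Watanabe~\cite{nw} obtained the exchange rate of the replica exchange method. The work closest to ours is that of Nagata and Mototake~\cite{nm}. They gave a formula for $U$ when one coordinate is updated and $\sigma$ is large, and derived from it rules for keeping $U$ constant. They left open the range of $\sigma$ in which the formula holds and the accuracy of its constant. Their derivation also replaces a sublevel set of $f$ by a symmetric interval, which, as we show, can change the power of $n$.

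Our aim is to determine $U$ as a function of both $n$ and $\sigma$. Theorem~\ref{t1} does this for updates along any subspace, with a relative error that decays as a power of $n$ uniformly in $\sigma\in(0,\infty)$. Theorem~\ref{t2} gives the step size that keeps $U$ constant, and Theorem~\ref{t3} relates it to the learning coefficient. The appendices solve the two examples of~\cite{nm} with a uniform prior and give a counterexample to the earlier formula.

Several tools come from other fields. Zeta functions of several analytic functions and their fiber integrals were studied by Loeser~\cite{loe}, and the power-logarithmic structure of parametric subanalytic integrals by Cluckers and Miller~\cite{cm}. The piecewise polynomial law in Theorem~\ref{t2} is analogous to the convergence of degenerating volume forms to Lebesgue measure on a simplicial complex~\cite{bj}. The Metropolis integrand is not smooth, and we prove the required expansion directly.

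\section{Background}
For $n>0$, a function $f\ge0$ and a probability density $\varphi$ on $\R^d$, the target is
\[
p(w)=\frac1Z e^{-nf(w)}\varphi(w),\qquad Z=Z(n)=\int e^{-nf(w)}\varphi(w)\,dw .
\]
We write $-\lambda$ for the largest pole of $\zeta(z)=\int f^z\varphi\,dw$ and $m$ for its order. The number $\lambda$ is the learning coefficient. The symbol $\sim$ means that a ratio tends to $1$, and $\asymp$ means that it lies between positive constants.

\subsection*{Metropolis algorithm}
Fix a linear subspace $H\subset\R^d$ of dimension $k\ge1$. One step from $w$ is as follows.
\begin{enumerate}
\item Draw $h\in H$ from the centered normal distribution with covariance $\sigma^2I_H$, and put $w'=w+h$.
\item Move to $w'$ with probability $\min\{1,p(w')/p(w)\}$, and otherwise stay at $w$.
\end{enumerate}
The average acceptance rate is
\[
U(n,\sigma)=\E_h\int\min\{p(w),p(w+h)\}\,dw .
\]

\subsection*{Parameter design and the earlier formula}
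Let $H$ be the $i$th coordinate axis, and put $Z_i=\int|w_i|e^{-nf}\varphi\,dw$. Let $-\lambda_i$ and $m_i$ be the largest pole of $\int|w_i|f^z\varphi\,dw$ and its order. Theorem~1 of~\cite{nm} asserts that, for large $\sigma$, the rate $U$ is asymptotically proportional to $Z_i/(\sigma Z)$, that is,
\begin{equation}\label{old}
U\sim\frac{\mathrm{const}}{\sigma}\,\frac{(\log n)^{m_i-m}}{n^{\lambda_i-\lambda}} .
\end{equation}
The resulting design rule is
\begin{equation}\label{oldrule}
\sigma\propto(\log n)^{m_i-m}\,n^{\lambda-\lambda_i}.
\end{equation}
This rule generally sends $\sigma$ to zero, outside the range for which (\ref{old}) was derived. Step size design therefore requires asymptotics that are uniform in $\sigma$.

\subsection*{Resolution of singularities}
We use Hironaka's theorem~\cite{hir} in the following form; see also~\cite{bm}. Let $G$ be real analytic near a compact subset of $\R^D$, and suppose that $G$ does not vanish on any nonempty open set. Then there is a proper analytic map $g$ from a manifold onto a neighborhood of that compact set, with two properties. First, $g$ is an isomorphism over $\{G\ne0\}$. Second, every point of the manifold is the center of coordinates in which $G\circ g$ and the Jacobian of $g$ are monomials times nowhere vanishing analytic functions. Each analytic factor of $G$ then has the same form. In particular, a sufficiently small negative power of $|G|$ is locally integrable.

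\section{Main Analysis: average acceptance rate at every step size}
In this section we state the main theorem, prove it from three lemmas, and compare it with (\ref{old}).

\subsection*{Problem Setting}
Let $O\subset\R^d$ be open and connected. Let $f\ge0$, $\psi$ and finitely many functions $\pi_l$ be real analytic on $O$ and not identically zero. We assume the following throughout.
\begin{description}
\item[(A1)] The set $W=\{w\in O:\pi_l(w)\ge0\text{ for all }l\}$ is compact and is the closure of its interior. Moreover, $0\in W$ and $f(0)=0$.
\item[(A2)] We have $\varphi=\varphi_0|\psi|^\gamma$ on $W$ and $\varphi=0$ elsewhere, where $\varphi_0$ is positive and Lipschitz on $W$ and $\gamma\ge0$ is rational.
\end{description}
Thus the singularities may lie anywhere in $W$, and the prior may vanish on them.

Let $\Omega=\{(w,h)\in W\times H:w+h\in W\}$. We abbreviate $f=f(w)$ and $f'=f(w+h)$, and likewise for $\varphi$, $\psi$ and $\pi_l$. Put $\varphi_-=\min(\varphi,\varphi')$ and $\varphi_+=\max(\varphi,\varphi')$. For $\theta\ge0$ we define
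\[
\zeta_\theta(z)=\int_\Omega f_\theta^{\,z}\,\varphi_-\,dw\,dh,\qquad
f_0=f+f',\qquad f_\theta=f+f'+|h|^{1/\theta}\quad(\theta>0).
\]
Let $-\Lambda(\theta)$ be the largest pole of $\zeta_\theta$ and let $\mu(\theta)$ be its order. The existence of this pole is part of the proof below. For $\theta<0$ we set $\Lambda(\theta)=\Lambda(0)$ and $\mu(\theta)=\mu(0)$. Finally, put
\[
L=\log n,\qquad \Delta(\theta)=\Lambda(\theta)-\lambda-k\theta .
\]

\subsection*{Main Theorem}
\begin{theorem}\label{t1}
{\rm(i)} For every $\theta\in\R$ and $s>0$ there is $c_\theta(s)>0$ such that, as $n\to\infty$,
\begin{equation}\label{lead}
U(n,sn^{-\theta})\sim c_\theta(s)\,\frac{(\log n)^{\mu(\theta)-m}}{n^{\Delta(\theta)}} .
\end{equation}

{\rm(ii)} The function $\Lambda$ is continuous. There are rational numbers $0=\theta_1<\dots<\theta_q$ such that, on each interval $\Theta_j=(\theta_j,\theta_{j+1})$, $\Lambda$ is affine with rational coefficients and $\mu$ is a constant $\mu_j$. Here $0\le j\le q$, $\theta_0=-\infty$ and $\theta_{q+1}=\infty$.

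{\rm(iii)} There are a monic polynomial $P$ of degree $m-1$, polynomials $P_j$ in two variables of degree $\mu_j-1$, and functions $C_{jl}$ on $(0,\infty)$ with the following property. For every sufficiently small $\rho>0$ there is $\epsilon>0$ such that, as $n\to\infty$, uniformly in $\sigma=n^{-\theta}\in(0,\infty)$,
\begin{align}
U&=\frac{P_j(L,\theta L)}{n^{\Delta(\theta)}P(L)}\,\bigl(1+O(n^{-\epsilon})\bigr)
&&\text{if }\theta_j+\rho\le\theta\le\theta_{j+1}-\rho,\label{chamber}\\
U&=\frac{\sum_{l=0}^{\mu(\theta_j)-1}C_{jl}(\sigma n^{\theta_j})L^l}{n^{\Delta(\theta_j)}P(L)}\,\bigl(1+O(n^{-\epsilon})\bigr)
&&\text{if }|\theta-\theta_j|\le\rho.\label{wall}
\end{align}
\end{theorem}

The two ranges in (iii) cover every step size. For the proof we write
\begin{equation}\label{UN}
U=\frac{N}{(2\pi\sigma^2)^{k/2}Z},\qquad
N(n,\sigma)=\int_\Omega\min(e^{-nf}\varphi,e^{-nf'}\varphi')\,e^{-|h|^2/2\sigma^2}\,dw\,dh .
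\end{equation}
We compare $N$ with the integrals
\[
Y_0=\int_\Omega\varphi_-\,e^{-nf_0-|h|^2/2\sigma^2}\,dw\,dh,\qquad
Y_1=\int_\Omega\varphi_-^{3/4}\varphi_+^{1/4}\,e^{-nf_0-|h|^2/2\sigma^2}\,dw\,dh .
\]
The second one is needed only because $\varphi$ may vanish. Our first lemma collects elementary facts. Part (a) follows from the classical positive definiteness of the covariogram of a set~\cite{math}, and we claim no novelty for it.

\begin{lemma}\label{l1}
{\rm(a)} As a function of $\sigma^2$, $U$ is the Laplace transform of a probability measure on $(0,\infty)$. In particular, $\sigma^{-k}N$ decreases in $\sigma$, while $N$ increases.

{\rm(b)} We have $Y_0\le N$ and $Y_0\le Y_1\le CY_0$, with an absolute constant $C$.

{\rm(c)} There are $C,\eta>0$ such that $1-U\le Cn\sigma^\eta/Z$ for $n\ge1$ and $\sigma>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
For real $g_1,g_2\in L^2(\R^d)$ put $\langle g_1,g_2\rangle=\E_h\int g_1(w)g_2(w+h)\,dw$. This form is symmetric. If $\xi_H$ denotes the projection of $\xi$ on $H$, Plancherel's theorem gives
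\[
\langle g,g\rangle=(2\pi)^{-d}\int|\hat g(\xi)|^2e^{-\sigma^2|\xi_H|^2/2}\,d\xi\ge0 .
\]
Since $U=\int_0^\infty\langle1_{\{p>t\}},1_{\{p>t\}}\rangle\,dt$ and $\int_0^\infty|\{p>t\}|\,dt=1$, this proves (a).

The first two inequalities in (b) hold pointwise. For the third, let $g_j=e^{-nf}1_{\{2^j\le\varphi<2^{j+1}\}}$ and $B_j=2^j\langle g_j,g_j\rangle$ for $j\in\mathbb Z$. Where $g_j(w)g_l(w+h)\ne0$, we have $\varphi_-^{3/4}\varphi_+^{1/4}\le2\cdot2^{(j+l)/2-|j-l|/4}$. The Cauchy--Schwarz inequality therefore gives
\[
\frac{Y_1}{(2\pi\sigma^2)^{k/2}}\le2\sum_{j,l}2^{-|j-l|/4}\sqrt{B_jB_l}\le C\sum_jB_j\le\frac{CY_0}{(2\pi\sigma^2)^{k/2}} .
\]

For (c), it suffices to show that $Z\int(p(w)-p(w+h))_+\,dw\le Cn|h|^\eta$, and we may assume that $|h|$ is small. The points $w$ with $w+h\in W$ obey this bound, because $e^{-nf}\varphi$ is H\"older continuous on $W$ with constant $O(n)$. If $w\in W$ and $w+h\notin W$, then $0\le\pi_l(w)\le C|h|$ for some $l$. These points have volume $O(|h|^\eta)$ for small $\eta$, since $|\pi_l|^{-\eta}$ is integrable on $W$.
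\end{proof}

Next we reduce all the integrals to one form. A \emph{standard integral} is
\begin{equation}\label{std}
I(L,M)=\int_{[0,1]^D}\Phi(x,e^Lx^a,e^Mx^b)\,x^c\,\frac{dx}{x_1\cdots x_D},
\end{equation}
with \emph{exponents} $a,b\in\mathbb Q_{\ge0}^D$ and $c\in\mathbb Q_{>0}^D$. The \emph{amplitude} $\Phi(x,t_1,t_2)\ge0$ is required to be uniformly H\"older continuous on $[0,1]^D\times[0,\infty)^2$ and to be $O((1+t_1+t_2)^{-R})$ for every $R$. We call it \emph{positive} if $\Phi>0$ whenever $x\in[0,1)^D$.

\begin{lemma}\label{l2}
{\rm(a)} Each of $N,Y_0,Y_1$ is a finite sum of standard integrals $I(L,\log(1/\sigma))$, at least one of which has $a\ne0$ and $b\ne0$. The sums for $N$ and $Y_1$ have the same exponents. The amplitudes for $Y_0$ and $Y_1$ are positive.

{\rm(b)} For $\theta\ge0$, the function $V_\theta(n)=\int_\Omega e^{-nf_\theta}\varphi_-\,dw\,dh$ is a finite sum of standard integrals $I(L,\theta L)$ with positive amplitudes and the same exponents as $Y_0$.

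{\rm(c)} $Z$ is a finite sum of standard integrals $I(L,0)$ with positive amplitudes, at least one of which has $a\ne0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $D=d+k$. Apply the resolution theorem near $\Omega$ to the product of
\[
f,\quad f',\quad f+f',\quad|h|^2,\quad\psi,\quad\psi',\quad\psi^2+\psi'^2,\quad\text{and all }\pi_l,\ \pi_l' .
\]
Cover the compact set $g^{-1}(\Omega)$ by finitely many coordinate cubes $(-1,1)^D$ on whose closures the monomial forms hold. Take a smooth partition of unity whose members are positive on the respective open cubes, and split each cube into orthants. The signs of $\pi_l$ and $\pi_l'$ are constant on each open orthant, and we keep those orthants that map into $\Omega$. An integral over $\Omega$ becomes a finite sum of integrals over $[0,1]^D$ against a monomial times $\chi(x)\,dx$, where $\chi$ is Lipschitz and positive on $[0,1)^D$.

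On each piece we have
\[
f=x^aA_1,\quad f'=x^aA_2,\quad|h|=x^bB,\quad\varphi=x^eE_1,\quad\varphi'=x^{e'}E_2 .
\]
Here $x^a$ is the monomial of $f+f'$. The functions $A_1,A_2\ge0$ and $B,E_1,E_2>0$ are Lipschitz, and $A_1+A_2>0$. By (A1), the set $\{f+f'<t,\ |h|<t\}\cap\Omega$ has positive volume for every $t>0$. Hence some piece has $a\ne0$ and $b\ne0$.

The monomial of $\psi^2+\psi'^2$ divides those of $\psi^2$ and $\psi'^2$. Dividing by it and evaluating at $x=0$ shows that it equals one of them. Thus $e\ge e'$ or $e'\ge e$ componentwise. The two cases are symmetric, so suppose $e\ge e'$ and put $r=x^{e-e'}$. Then
\[
\varphi_+=x^{e'}\max(rE_1,E_2),\qquad\varphi_-=x^eE_1E_2/\max(rE_1,E_2)
\]
are monomials times positive H\"older functions. So $Y_0$ and $Y_1$ have the form (\ref{std}), with amplitude equal to a positive H\"older function of $x$ times
\[
\chi\,e^{-t_1(A_1+A_2)}e^{-(t_2B)^2/2}.
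\]
For $V_\theta$, replace the last factor by $\exp(-(t_2B)^{1/\theta})$ if $\theta>0$. If $\theta=0$, replace it by $\min(1,e^{1-t_2})$, which equals $1$ at $t_2=x^b$. The same construction on $W$, with $D=d$ and $b=0$, applies to $Z$.

For $N$, extract the same monomial $x^{(3e+e')/4}$ as for $Y_1$. The remaining amplitude is
\[
\chi\,\min\bigl(r^{1/4}E_1e^{-t_1A_1},\ r^{-3/4}E_2e^{-t_1A_2}\bigr)\,e^{-(t_2B)^2/2},
\]
defined as $0$ at $r=0$. Since $\min(S_1,S_2)\le S_1^{3/4}S_2^{1/4}$, the minimum is at most $Ce^{-t_1(A_1+A_2)/4}$. The function $(r,S_1,S_2)\mapsto\min(r^{1/4}S_1,r^{-3/4}S_2)$ is H\"older continuous for bounded nonnegative arguments. Indeed, take two points at distance $\varepsilon<1$. If one has $r\le\varepsilon^{1/2}$, both values are $O(\varepsilon^{1/8})$. Otherwise the Lipschitz constant between them is $O(\varepsilon^{-7/8})$.

Thus every amplitude decays faster than any power of $t_1+t_2$. On $\{t_1+t_2\le R\}$ it is H\"older continuous with a fixed exponent and a constant polynomial in $R$. For two points at distance $\varepsilon<1$, use the first property if $t_1+t_2$ exceeds a fixed small power of $1/\varepsilon$, and the second otherwise. This gives uniform H\"older continuity.
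\end{proof}

The behavior of (\ref{std}) is governed by the linear program
\[
\kappa(\theta)=\min\{c\cdot y:\ y\in[0,\infty)^D,\ a\cdot y\ge1,\ b\cdot y\ge\theta\}.
\]
We have $\kappa(\theta)=\infty$ exactly when $a=0$, or when $b=0$ and $\theta>0$. Otherwise $0<\kappa(\theta)<\infty$, and we let $\nu(\theta)$ be the dimension of the set of minimizers.

\begin{lemma}\label{l3}
Fix a standard integral and $\theta\in\R$. There are $\rho,\epsilon>0$ such that the following hold uniformly for $L\ge1$ and $|\tau|\le\rho L$. If $\kappa(\theta)=\infty$, then $I(L,\theta L+\tau)=O(e^{-RL})$ for every $R$. Otherwise
\[
I(L,\theta L+\tau)=e^{-\kappa(\theta)L}\bigl\{Q(L;\tau)+O(e^{-\epsilon L})\bigr\},
\]
where $Q$ is a polynomial in $L$ of degree at most $\nu(\theta)$ whose coefficients are $O(e^{C|\tau|})$. In this case we also have the following.

{\rm(a)} If $\Phi$ is positive, the coefficient of $L^{\nu(\theta)}$ is positive for every $\tau$.

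{\rm(b)} Suppose $\theta\ne b_j/a_j$ for all $j$ with $a_j>0$. Then, near $\theta$, $\nu$ is constant and $\kappa(\theta')=\alpha+\beta\theta'$ with $\alpha,\beta\in\mathbb Q$. Moreover, $e^{\beta\tau}Q(L;\tau)$ is a polynomial in $(L,\tau)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l3}]
If $\kappa(\theta)=\infty$, one of the last two arguments of $\Phi$ grows exponentially in $L$, uniformly in $x$, and the claim follows. Assume $\kappa(\theta)<\infty$.

\emph{Step 1: duality.} Put $v_j=(a_j,b_j)$ for $j\le D$, $v_{D+1}=(-1,0)$, $v_{D+2}=(0,-1)$ and $c_{D+1}=c_{D+2}=0$. For $y\in\R^{D+2}$ let $Ay=\sum_jy_jv_j$. Define $\Psi(y)=\Phi(e^{-y_1},\dots,e^{-y_{D+2}})$ if $y_1,\dots,y_D\ge0$, and $\Psi(y)=0$ otherwise. With $v=(1,\theta)$ and $X=Lv+(0,\tau)$, the substitution $x_j=e^{-y_j}$ gives
\[
I(X)=\int\Psi(y)e^{-c\cdot y}\,\delta(X-Ay)\,dy .
\]
Here and below, a delta function of a linear map denotes the induced Lebesgue measure on an affine fiber. The identities therefore hold for every $X$.

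The linear program is now to minimize $c\cdot y$ subject to $y\ge0$ and $Ay=v$. The strict complementarity theorem~\cite{gt} provides a minimizer $y^*$ and a dual solution $(\alpha,\beta)$ such that
\[
r_j:=c_j-(\alpha,\beta)\cdot v_j\ge0\ \text{ for all }j,\qquad J:=\{j:r_j=0\}=\{j:y_j^*>0\}.
\]
Hence $\kappa(\theta)=\alpha+\beta\theta$, and the minimizers are the feasible points supported on $J$. Writing $\rank S$ for the rank of $(v_j)_{j\in S}$, we obtain $\nu(\theta)=|J|-\rank J$. Also
\begin{equation}\label{tilt}
I(X)=e^{-\kappa(\theta)L-\beta\tau}K(X),\qquad K(X)=\int\Psi(y)e^{-r\cdot y}\,\delta(X-Ay)\,dy .
\end{equation}
If $y\ge0$ is supported on $J$ and $Ay=0$, then $c\cdot y=0$. This forces $y_1=\dots=y_D=0$, and then $y=0$. By compactness and homogeneity,
\begin{equation}\label{pointed}
|y|\le C|Ay|\quad\text{for all }y\ge0\text{ supported on }J.
\end{equation}

\emph{Step 2: decomposition of the amplitude.} For $j\in J$, let $\mathcal E_j$ be the operator that evaluates a function at $y_j=+\infty$ and multiplies the result by $1_{\{y_j\ge0\}}$. These operators commute, so
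\[
\Psi=\sum_{S\subset J}\Psi_S,\qquad\Psi_S=\prod_{j\in S}\mathcal E_j\prod_{j\in J\setminus S}(1-\mathcal E_j)\Psi .
\]
Write $y_S=(y_j)_{j\in S}$ and $z=(y_j)_{j\notin S}$. Then $\Psi_Se^{-r\cdot y}=1_{\{y_S\ge0\}}G_S(z)$ for a function $G_S$.

For each $j\notin S$ we have a bound on $\Psi_S$. If $z_j<0$, then $\Psi_S=O(e^{-R|z_j|})$ for every $R$, by the support and decay of $\Psi$. If $z_j\ge0$ and $j\in J$, then $\Psi_S=O(e^{-\eta z_j})$, where $\eta$ is the H\"older exponent. If $z_j\ge0$ and $j\notin J$, then $\Psi_S=O(1)$, and in this case $r_j>0$. Take the geometric mean of these bounds with $R$ large and multiply by $e^{-r\cdot y}$. This gives
\begin{equation}\label{decay}
|G_S(z)|\le Ce^{-\epsilon_0|z|}\quad\text{for some }\epsilon_0>0.
\end{equation}
Let $K_S$ be the contribution of $\Psi_S$ to $K$. By (\ref{pointed}), the part of the fiber with $y_S\ge0$ and $|z|\le R$ has measure $O((|X|+R)^D)$. So, for any fixed $\rho>0$, the region $|z|>\rho L$ contributes an exponentially small amount to $K_S$.

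\emph{Step 3: evaluation of $K_S$.} Define linear forms $L(z)$ and $\tau(z)$ by $\sum_{j\notin S}z_jv_j=L(z)v+(0,\tau(z))$. Let $\Gamma_S$ be the closed cone generated by $(v_j)_{j\in S}$. There are three cases.

\begin{description}
\item[Case 1:] $v\notin\Gamma_S$. For small $\rho$, the fiber contains no point with $y_S\ge0$ and $|z|\le\rho L$. Hence $K_S=O(e^{-\epsilon L})$.

\item[Case 2:] $v\in\Gamma_S$ and $\rank S=1$. By (\ref{pointed}), every $v_j$ with $j\in S$ is a positive multiple of $v$. Thus $D+2\notin S$, and $z_{D+2}$ has coefficient $-1$ in $\tau(z)$. Integrating over $y_S$ gives
\[
K_S=C_S\int G_S(z)\,1_{\{L(z)\le L\}}\,(L-L(z))^{|S|-1}\,\delta(\tau-\tau(z))\,dz,\qquad C_S>0 .
\]
By (\ref{decay}), removing the indicator causes an error $O(e^{-\epsilon L})$, uniformly in $\tau$. What remains is a polynomial in $L$ of degree at most $|S|-1$.

\item[Case 3:] $v\in\Gamma_S$ and $\rank S=2$. Let $T_S(L,\tau)$ be the fiber volume of the polytope $\{y_S\ge0:\sum_{j\in S}y_jv_j=Lv+(0,\tau)\}$. Then
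\[
K_S=\int G_S(z)\,T_S(L-L(z),\tau-\tau(z))\,dz .
\]
The function $T_S$ is a multivariate truncated power~\cite{box}. It is homogeneous of degree $|S|-2$, and it is locally bounded by (\ref{pointed}). It is a polynomial on each open sector cut out by the rays $\R_{\ge0}v_j$, because there the polytope has a fixed combinatorial type and its vertices are linear in $(L,\tau)$.

In a narrow cone around $\R_{>0}v$, $T_S$ is therefore given by one of three polynomials of degree at most $|S|-2$, according as $\tau>0$, $\tau=0$ or $\tau<0$. Extend this rule to the whole plane and substitute the extension for $T_S$. For small $\rho$ this changes the integrand only where $|z|>\rho L$, so the error is $O(e^{-\epsilon L})$. The sign of $\tau-\tau(z)$ does not involve $L$. Hence the new integral is a polynomial in $L$ of degree at most $|S|-2$.
\end{description}
By (\ref{decay}), the coefficients in Cases 2 and 3 grow at most polynomially in $\tau$.

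\emph{Step 4: the leading term.} In Cases 2 and 3 the degree is at most $|S|-\rank S$. If $S\ne J$, this is less than $\nu(\theta)$. That is clear when $\rank S=\rank J$. When $\rank S=1$ and $\rank J=2$, the relation $v=\sum_{j\in J}y_j^*v_j$ forces vectors $v_j$, $j\in J$, to lie strictly on both sides of $\R v$. Then $|J\setminus S|\ge2$, which suffices. Summing over $S$ and using (\ref{tilt}) proves the expansion, after decreasing $\rho$ to absorb $e^{-\beta\tau}$ in the error.

Only $S=J$ contributes to the coefficient of $L^{\nu(\theta)}$. Suppose that $\Phi$ is positive. Then $G_J\ge0$, and $G_J(z)>0$ if all coordinates $z_j$ with $j\le D$ are positive. In Case 2, the coefficient in $K_J$ is $C_J\int G_J\,\delta(\tau-\tau(z))\,dz$. This is positive, since the constraint can be solved for $z_{D+2}$. In Case 3, it is the integral of $G_J$ against the value or a one-sided limit of $T_J$ at $(L,\tau)=(1,0)$. These three numbers are positive because $y_j^*>0$ for all $j\in J$. This proves (a).

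Under the hypothesis of (b), $v$ lies on none of the rays $\R_{\ge0}v_j$. So Case 2 does not occur, and the three polynomials in Case 3 may be taken equal. Hence $e^{\beta\tau}Q$ is a polynomial. Since $\rank J=2$, the equations $r_j=0$ show that $\alpha$ and $\beta$ are rational. Finally, every $(1,\theta')$ near $v$ is a strictly positive combination of $(v_j)_{j\in J}$, so the same $\alpha$, $\beta$ and $J$ serve for $\theta'$.
\end{proof}

We now combine the three lemmas.

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: the exponents.} Fix $\theta$. Among the terms of $Y_1$, let $\kappa^*<\infty$ be the least value of $\kappa(\theta)$, and let $\nu^*$ be the largest $\nu(\theta)$ among the terms attaining it. Apply Lemma~\ref{l3} to the terms of $N$, which have the same exponents. For small $\rho$, the terms with $\kappa(\theta)>\kappa^*$ are absorbed in the error. Thus
\begin{equation}\label{Nexp}
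N(n,e^{-\tau}n^{-\theta})=n^{-\kappa^*}\{Q^*(L;\tau)+O(n^{-\epsilon})\},\qquad|\tau|\le\rho L,
\end{equation}
where $Q^*$ has degree at most $\nu^*$ in $L$. For fixed $\tau$, Lemmas~\ref{l3}(a) and~\ref{l1}(b) give
\[
N\ge Y_0\asymp Y_1\asymp n^{-\kappa^*}L^{\nu^*}.
\]
Hence the coefficient of $L^{\nu^*}$ in $Q^*$ is positive.

Let $\theta\ge0$. By Lemmas~\ref{l2}(b) and~\ref{l3}, $V_\theta$ has the same order as $Y_0$, and $V_\theta(n)=n^{-\kappa^*}\{\tilde Q(L)+O(n^{-\epsilon})\}$ for a polynomial $\tilde Q$ of degree $\nu^*$. For $-\kappa^*<\operatorname{Re}z<0$,
\[
\Gamma(-z)\zeta_\theta(z)=\int_0^\infty n^{-z-1}V_\theta(n)\,dn,\qquad
\int_1^\infty n^{-z-1-\kappa^*}L^l\,dn=\frac{l!}{(z+\kappa^*)^{l+1}} .
\]
So $\zeta_\theta$ continues to $\operatorname{Re}z>-\kappa^*-\epsilon$ with a single pole, and
\[
\Lambda(\theta)=\kappa^*,\qquad\mu(\theta)=\nu^*+1 .
\]
These identities also hold for $\theta<0$, because $Y_0(n,\sigma)\asymp Y_0(n,1)$ for $\sigma\ge1$. The same argument with Lemma~\ref{l2}(c) recovers Watanabe's formula
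\begin{equation}\label{Zexp}
Z=c_Z\,n^{-\lambda}P(L)\bigl(1+O(n^{-\epsilon})\bigr),
\end{equation}
with $c_Z>0$ and $P$ monic of degree $m-1$. Equations (\ref{UN}), (\ref{Nexp}) and (\ref{Zexp}) prove (i).

By Lemma~\ref{l1}(a), the left side of (\ref{Nexp}) is at least $n^{-k\rho}N(n,n^{-\theta})$. So for $\rho<\epsilon/(2k)$ the error in (\ref{Nexp}) is a relative error $O(n^{-\epsilon/2})$. This proves (\ref{wall}) around any fixed value of $\theta$.

\emph{Step 2: the intervals.} Lemma~\ref{l1}(a) gives $0\le\Lambda(\theta')-\Lambda(\theta)\le k(\theta'-\theta)$ for $\theta<\theta'$, so $\Lambda$ is continuous. By Lemma~\ref{l3}(b), for each term of $N$, the function $\kappa$ is affine or infinite on each interval cut out by $0$ and the ratios $b_j/a_j$. It is constant on $(-\infty,0)$. Let $\theta_1,\dots,\theta_q$ consist of $0$, all these ratios, and all positive points where two distinct affine pieces, from any terms, take the same value. These numbers are rational. On each $\Theta_j$ the set of minimizing terms and their dimensions $\nu$ do not change. This proves (ii).

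Write $\Lambda(\theta)=\alpha+\beta\theta$ on $\Theta_j$, and put $M=\log(1/\sigma)$. By Lemma~\ref{l3}(b), every ray $M=\theta L$ with $\theta\in\Theta_j$ has a conical neighborhood in which
\[
N=e^{-\alpha L-\beta M}\{P^*(L,M)+O(n^{-\epsilon})\}
\]
for a polynomial $P^*$. A polynomial that tends to zero in an open cone vanishes, so the same $P^*$ serves on all of $\Theta_j$. By Step 1, $P^*(L,\theta L)$ has degree $\mu_j-1$ and positive leading coefficient for every $\theta\in\Theta_j$. Hence $P^*$ has degree $\mu_j-1$, and $P^*(L,\theta L)\asymp L^{\mu_j-1}$ locally uniformly in $\theta$. With $P_j=P^*/((2\pi)^{k/2}c_Z)$, a finite covering proves (\ref{chamber}) uniformly on compact subsets of $\Theta_j$.

\emph{Step 3: very large and very small steps.} For $\sigma\ge n$ we have $N(n,\sigma)=N(n,n)(1+O(n^{-2}))$ uniformly. Two polynomials in $L$ whose ratio is $1+O(e^{-\epsilon L})$ are equal. So $P_0(L,\theta L)=P_0(L,-L)$ for each $\theta\le-1$, and (\ref{chamber}) at $\theta=-1$ extends uniformly to all $\theta\le-1$.

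Similarly, Lemma~\ref{l1}(c) and (\ref{Zexp}) give $U=1+O(n^{-1})$ uniformly for $\theta\ge(\lambda+2)/\eta$. For each such $\theta\in\Theta_q$ this forces $\Delta(\theta)=0$ and $P_q(L,\theta L)=P(L)$. Thus (\ref{chamber}) is uniform there as well.
\end{proof}

\subsection*{Comparison with the earlier formula}
Uniformly in $n$, we have $N(n,\sigma)=N(n,\infty)(1+O(\sigma^{-2}))$. Hence, for $k=1$ and large $\sigma$, the correct form of (\ref{old}) has $(\Lambda(0),\mu(0))$ in place of $(\lambda_i,m_i)$. By (\ref{lead}), this $1/\sigma$ law still gives the right order at $\sigma=n^{-\theta}$ if and only if $(\Lambda(\theta),\mu(\theta))=(\Lambda(0),\mu(0))$. This answers the question in~\cite{nm} about its range.

Suppose that $w_i$ is updated and that $p$ is a nonincreasing function of $|w_i|$ when the other coordinates are fixed. Splitting the integral over $w_i$ at $-h/2$ gives
\begin{equation}\label{sym}
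U=\Pr\bigl(|w_i|>|h|/2\bigr)=\int\erf\Bigl(\frac{\sqrt2|w_i|}{\sigma}\Bigr)p(w)\,dw
=\sqrt{\frac8\pi}\,\frac{Z_i}{\sigma Z}\bigl(1+O(\sigma^{-2})\bigr),
\end{equation}
where $w$ has density $p$ and is independent of $h$. Up to the constant, this is the computation of~\cite{nm}. In this symmetric case $(\Lambda(0),\mu(0))=(\lambda_i,m_i)$. Without symmetry, (\ref{old}) can be wrong by a power of $n$ (Appendix~\ref{appC}).

\subsection*{Limitation of Theorem 1}
First, as in the theorem of~\cite{nm}, the prior has compact support. Second, the exponents and constants are given by linear programs and convergent integrals, but only after a resolution in $d+k$ variables has been found. Third, $f$ does not depend on $n$. If $nf$ is replaced by any measurable function between $nf/C-C$ and $Cnf+C$, then (\ref{lead}) remains true with $\asymp$ in place of $\sim$, since $N$ and $Z$ are monotone in the unnormalized density. We make no claim about the constants in that situation.

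\section{Step Size Design}
\subsection*{Step size for a prescribed acceptance rate}
By Lemma~\ref{l1}(a), for each $u\in(0,1)$ there is a unique $\sigma_n(u)$ with $U(n,\sigma_n(u))=u$. By (\ref{lead}) and $U\le1$, we may define
\[
F(\theta)=\lim_{n\to\infty}U(n,n^{-\theta}),\qquad\vartheta(u)=\inf\{\theta:F(\theta)\ge u\}.
\]
The function $F$ is nondecreasing. It vanishes for $\theta<0$, since $U\le C\sigma^{-k}$, and it equals $1$ for large $\theta$.

\begin{theorem}\label{t2}
On each $\Theta_j$, $F$ is a polynomial of degree at most $m-1$. For all but finitely many $u\in(0,1)$ there is $s(u)\in(0,\infty)$ such that
\[
\sigma_n(u)\sim s(u)\,n^{-\vartheta(u)} .
\]
The only possible exceptions are the values $F(\theta_j\pm)$ and the critical values of $F$ on the intervals $\Theta_j$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $U\le1$, we have $\Delta\ge0$, and $\mu\le m$ wherever $\Delta=0$. On $\Theta_j$ the affine function $\Delta$ is therefore either positive or identically zero. Put $R_j=0$ in the first case and $R_j=P_j$ in the second. Then $\deg R_j\le m-1$ and, uniformly on each compact subset of $\Theta_j$,
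\begin{equation}\label{add}
P(L)\,U(n,n^{-\theta})=R_j(L,\theta L)+O(n^{-\epsilon}).
\end{equation}
So $F(\theta)$ is the homogeneous part of $R_j$ of degree $m-1$, evaluated at $(1,\theta)$. This proves the first claim and shows that the listed exceptions form a finite set. Every other $u$ falls under one of two cases.

\begin{description}
\item[Case 1:] $u=F(\theta)$ with $\theta\in\Theta_j$ and derivative $F'(\theta)>0$. Then $m\ge2$ and $\theta=\vartheta(u)$. Let $B$ be the coefficient of $L^{m-2}$ in $R_j(L,\theta L)-uP(L)$. Applying (\ref{add}) at $\theta-(\log s)/L$ gives, for each $s>0$,
\[
U(n,sn^{-\theta})=u+\frac{B-F'(\theta)\log s}{L}+O(L^{-2}).
\]
Since $U$ decreases in $\sigma$, it follows that $n^\theta\sigma_n(u)\to\exp(B/F'(\theta))$.

\item[Case 2:] $F(\theta_j-)<u<F(\theta_j+)$. Then $\vartheta(u)=\theta_j$. Also $\Delta=0$ on $\Theta_j$, so $\Delta(\theta_j)=0$ by continuity. Set $C_{jl}=0$ for $l\ge\mu(\theta_j)$. By (\ref{wall}),
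\begin{equation}\label{add2}
P(L)\,U(n,e^{-\tau}n^{-\theta_j})=\sum_{l=0}^{m-1}C_{jl}(e^{-\tau})L^l+O(n^{-\epsilon}),\qquad|\tau|\le\rho L .
\end{equation}
In particular, $U(n,sn^{-\theta_j})\to C_*(s):=C_{j,m-1}(s)$.

To find the limits of $C_*$, take $|\tau|$ large and let $L$ range over $[|\tau|/\rho,2|\tau|/\rho]$. Both (\ref{add}) and (\ref{add2}) apply there. Let $R=R_j$ if $\tau>0$ and $R=R_{j-1}$ if $\tau<0$. Then, on this interval,
\[
\sum_{l=0}^{m-1}C_{jl}(e^{-\tau})L^l-R(L,\theta_jL+\tau)=O(e^{-\epsilon|\tau|/\rho}).
\]
The left side is a polynomial in $L$ of degree at most $m-1$. Its coefficient of $L^{m-1}$ is $C_*(e^{-\tau})-F(\theta_j\pm)$, where the sign is that of $\tau$. Taking the $(m-1)$th finite difference in $L$ shows that this coefficient tends to zero as $|\tau|\to\infty$. Therefore $C_*(0+)=F(\theta_j+)$ and $C_*(\infty)=F(\theta_j-)$.

A finite pointwise limit of Laplace transforms of positive measures on $[0,\infty)$ is again such a transform~\cite[Section XIII.1]{feller}. By Lemma~\ref{l1}(a), this applies to $C_*$ as a function of $s^2$. Being nonconstant, $C_*$ is continuous and strictly decreasing. Hence $C_*(s)=u$ has a unique solution $s(u)$, and monotonicity of $U$ gives $n^{\theta_j}\sigma_n(u)\to s(u)$.\qedhere
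\end{description}
\end{proof}

Thus, outside a finite set of $u$, no rule of the form (\ref{oldrule}) with $m_i\ne m$ gives the order of $\sigma_n(u)$. A multiple pole instead allows the exponent to vary continuously with $u$. If $m=1$, then $\vartheta$ takes finitely many rational values. In contrast, $\vartheta(u)=u/2$ for $f=w_1^2w_2^2$, and the degree bound $m-1$ is attained for every $m\ge2$ (Appendix~\ref{appA}).

\subsection*{Relation to the learning coefficient}
Nagata and Mototake suggested reading $\lambda$ and $m$ from tuned step sizes. Coordinate step sizes do not determine $\lambda$ asymptotically in general. Take the uniform prior on $[-1,1]^2$ and either $f=(w_1-w_2)^2$ or $f=w_1^2+w_2^2$. In both cases the conditional law of each coordinate is normal with variance $1/(2n)$, up to a truncation that is negligible in probability. The tuned step sizes are therefore asymptotically equal, although $\lambda=1/2$ in the first case and $\lambda=1$ in the second. The following version of the suggestion does hold.

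\begin{theorem}\label{t3}
Suppose $\gamma=0$.

{\rm(i)} If $k=d$, then $U(n,\sigma)\sim c_0(\sigma)(\log n)^{m-1}/n^\lambda$ for each fixed $\sigma$.

{\rm(ii)} Let $\vartheta_i$ be the exponent in Theorem~\ref{t2} for the update of $w_i$. Then
\[
\lambda\le\sum_{i=1}^d\int_0^1\vartheta_i(u)\,du .
\]
Equality holds if, for all $n$, $p$ is a nonincreasing function of each $|w_i|$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t3}]
For $k=d$ we have $Y_0(n,1)\asymp Z^2$. So $\Lambda(0)=2\lambda$ and $\mu(0)=2m-1$, which proves (i).

For (ii), let $F_i$ be the function $F$ for the update of $w_i$. Note that $\int_0^1\vartheta_i\,du=\int_0^\infty(1-F_i)\,d\theta$. Let $(w,T)$ be uniform on $\{0<T<p(w)\}$, and put $A_T=\{p>T\}$. Let $\ell_i$ be the length of the intersection of $A_T$ with the line through $w$ in the $i$th direction, and put $X_i=\log(1/\ell_i)/L$.

Given $T$, the point $w$ is uniform on $A_T$. Its entropy is at least the sum of the entropies of each coordinate given the others, by the chain rule (Han's inequality~\cite{han}). Since $|A_T|\le1/T$,
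\[
\sum_i\E\log\ell_i\le\E\log|A_T|\le\E\log\frac1T=\log Z+\E[nf]+O(1).
\]
Jensen's inequality gives $\E[nf]\le2\log(Z(n/2)/Z(n))=O(1)$. Hence $\liminf\sum_i\E X_i\ge\lambda$.

Next, $U=\Pr(w+h\in A_T)\le\E\min(1,\ell_i/\sigma)$. For $\theta'<\theta$ this gives
\[
U(n,n^{-\theta'})\le\Pr(X_i\le\theta)+n^{\theta'-\theta},
\]
so $\limsup\Pr(X_i>\theta)\le1-F_i(\theta-)$. By Fubini's theorem, $\Pr(\ell_i\le x)\le Cx\sup p$, and thus $\Pr(X_i>\theta)\le\min(1,Cn^{\lambda-\theta})$. The reverse Fatou lemma now yields $\limsup\E X_i\le\int_0^\infty(1-F_i)\,d\theta$. This proves the inequality.

In the symmetric case, put $\tilde X_i=\log(1/|w_i|)/L\ge-C/L$. By (\ref{sym}), $1-U(n,n^{-\theta'})\le\Pr(\tilde X_i>\theta)+o(1)$ for $\theta'>\theta$. Fatou's lemma gives $\int_0^\infty(1-F_i)\,d\theta\le\liminf\E\tilde X_i$. For $0<t<1$, Jensen's inequality gives
\[
tL\sum_i\E\tilde X_i\le\log\E\prod_i|w_i|^{-t}\le\log(C_t\sup p)\le\lambda L+O(1).
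\]
Letting $n\to\infty$ and then $t\to1$ proves equality.
\end{proof}

\section{Summary and Discussion}
We determined the average acceptance rate for non-identifiable analytic targets at every step size, with relative error $O(n^{-\epsilon})$. The relevant zeta function involves the current state and the candidate together. For large steps and symmetric targets it gives the exponents of~\cite{nm}, and in general it corrects them.

The uniform error bound is what makes step size design possible. When $m\ge2$, multiplying $\sigma$ by a constant may change $U$ by only $O(1/\log n)$, so the leading term of $U$ cannot locate $\sigma_n(u)$ even up to a bounded factor. Theorem~\ref{t2} shows that $\log\sigma_n(u)$ is an affine function of $\log n$ up to $o(1)$. This justifies extrapolating step sizes between low temperatures in annealing and replica exchange, provided that the slope is estimated at the intended value of $u$.

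We have not determined $\sigma_n(u)$ at the finitely many exceptional values of $u$. Our results also concern acceptance and not mixing. A constant acceptance rate need not be optimal even on a linear ridge~\cite{brtp}.

\appendix
\section{Analytical solution for $f=w_1^2w_2^2$ and longer products}\label{appA}
In all the appendices, $\varphi$ is uniform on $[-1,1]^d$. Let $f=w_1^2w_2^2$ and update $w_1$. The density of $|w_1|$ is proportional to $\erf(\sqrt n\,x)/x$ on $(0,1]$. Let $\gamma_E$ be Euler's constant. Integration by parts gives
\[
\int_0^1\frac{\erf(\sqrt n\,x)}x\,dx=\tfrac12\log(4e^{\gamma_E}n)+O(e^{-n}).
\]
By (\ref{sym}), $U$ is the expectation of the same integral over $\{|h|/2<x\le1\}$, divided by this quantity. Suppose $n^{-1/2+\rho}\le\sigma\le C/\log n$. The events $|h|>2$ and $|h|<n^{-1/2+\rho/2}$ contribute $O(n^{-\epsilon})$, and outside them the error function is $1$ up to a negligible error. Since $\E\log(2/|h|)=\frac12\log(8e^{\gamma_E}/\sigma^2)$, we obtain
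\[
U=\frac{\log(8e^{\gamma_E}/\sigma^2)}{\log(4e^{\gamma_E}n)}+O(n^{-\epsilon}),\qquad
\sigma_n(u)\sim\sqrt{8e^{\gamma_E}}\,(4e^{\gamma_E}n)^{-u/2}\quad(0<u<1).
\]
Rule (\ref{oldrule}) prescribes $\sigma\propto1/\log n$, for which $U\sim2\log\log n/\log n\to0$.

More generally, let $f=(w_1\cdots w_d)^2$ with $d\ge2$. Under the prior, $|w_1\cdots w_d|$ has density $(\log(1/x))^{d-1}/(d-1)!$. Hence $\lambda=1/2$ and $m=d$. Rescaling $w_1$ gives $\Pr(|w_1|\le x)=xZ(nx^2)/Z(n)$ for $0<x\le1$. By (\ref{sym}),
\[
F(\theta)=1-(1-2\theta)^{d-1}\quad(0\le\theta\le\tfrac12),\qquad
\vartheta(u)=\frac{1-(1-u)^{1/(d-1)}}2 .
\]
Here $\int_0^1\vartheta\,du=1/(2d)$, in agreement with Theorem~\ref{t3}.

\section{Analytical solution for $f=w_1^2w_2^4$}
Update $w_2$. The density of $x=n^{1/4}|w_2|$ is proportional to $\erf(x^2)/x^2$ on $(0,n^{1/4}]$, and this function is integrable on $(0,\infty)$. By (\ref{sym}),
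\[
\lim_{n\to\infty}U(n,sn^{-1/4})=
\frac{\int_0^\infty\erf(\sqrt2\,x/s)\erf(x^2)\,x^{-2}\,dx}{\int_0^\infty\erf(x^2)\,x^{-2}\,dx}.
\]
The right side decreases continuously and strictly from $1$ to $0$. Hence $\sigma_n(u)\sim s(u)n^{-1/4}$ for every $u\in(0,1)$. Rule (\ref{oldrule}) prescribes $\sigma\propto n^{-1/4}\log n$, for which again $U\to0$.

\section{Analytical solution for $f=(w_1^2-w_2^2)^2$}\label{appC}
The zero set consists of two lines and is singular only at the origin, so the hypotheses of~\cite{nm} hold. Update $w_1$. For $0<t\le1/2$, the section $\{w_1\in[-1,1]:f\le t\}$ has length
\[
\ell_t(w_2)\asymp\min\bigl(t^{1/4},\,t^{1/2}/|w_2|\bigr).
\]
Therefore
\[
\int\ell_t\,dw_2\asymp t^{1/2}\log\frac1t,\qquad
\int|w_2|\,\ell_t\,dw_2\asymp t^{1/2},\qquad
\int\ell_t^2\,dw_2\asymp t^{3/4}.
\]
The first integral is the volume of $\{f\le t\}$. By symmetry, the second is $\int_{\{f\le t\}}|w_1|\,dw$. The third is the volume of $\{\max(f,f')\le t\}$ in $\Omega$. Taking Laplace transforms, we find
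\[
(\lambda,m)=(\tfrac12,2),\qquad(\lambda_1,m_1)=(\tfrac12,1),\qquad(\Lambda(0),\mu(0))=(\tfrac34,1).
\]
Formula (\ref{old}) predicts the order $1/\log n$. Theorem~\ref{t1} shows that, for every fixed $\sigma>0$,
\[
U(n,\sigma)\sim\frac{c_0(\sigma)}{n^{1/4}\log n}.
\]

\end{document}
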